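# Error growth of convex-loss moving horizon estimation under outliers: a determinant law for single-output systems with distinct real poles greater than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) with a truncated-quadratic loss can tolerate $n_o$ arbitrarily large outliers per horizon, but the guarantee concerns the global optimizer of a nonconvex problem. This paper quantifies what is lost when convex losses are used instead. We consider observable single-output linear systems whose state matrix $A$ has eigenvalues $1<\lambda_1<\dots<\lambda_n$. The estimators fit disturbance-free trajectories with one even convex loss per sample, chosen independently of the measurements in the horizon, and with any arrival cost centered at the prior. For every horizon longer than a system-dependent multiple of $n_o$, a total of $n_o$ outliers can amplify the noise by at least $(\det(A)^2\lambda_1/\lambda_n)^{n_o}$, up to a polynomial factor. With an exact model, a linear program attains this rate when $\lambda_n\le\lambda_1^3$, whereas the truncated loss attains the rate $\lambda_n^{2n_o}$. For two states, the optimal convex rate is found for all such spectra. It equals the rate of the truncated loss if and only if $\lambda_2\ge\lambda_1^3$.

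## 1 Introduction

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a trajectory to recent measurements, with an arrival cost standing in for older ones [1]. The candidate trajectories may come from a model or, through Willems' fundamental lemma [2], from recorded data [3]. Under a quadratic loss, one grossly wrong measurement can spoil the fit. Several schemes therefore discard or downweight suspicious measurements [4,5,6].

Yao, Huang, Li and Yin [7] recently proposed a data-driven scheme, OORD-MHE, with a truncated-quadratic loss. For suitable tuning and an accurate prior, they proved that its error stays bounded when each horizon contains at most $n_o$ outliers of any size. Their bound grows at most exponentially in $n_o$. It applies to the global optimizer of a nonconvex problem, which a local solver need not find. A natural improvement would be to obtain the same accuracy from a convex loss, such as a Huber or weighted $\ell_1$ loss. We ask how far this is possible.

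Earlier work on convex losses falls into two groups. The first decides whether the error is bounded. Mizera and Müller [8] showed that $\ell_1$ and Huber regression can break down earlier than regression with slowly growing losses. Giloni, Sengupta and Simonoff [9] improved the breakdown point by optimizing weights. Han, Mo and Xie [10] gave nearly matching necessary and sufficient conditions for a sum of even convex losses to resist sparse attacks. The second group studies the size of the error. Kircher, Bako, Blanco and Benallouch [11] obtained upper bounds for convex and saturated losses in terms of combinatorial observability indices. Chen, Koehler, Moitra and Yau [12] proved a lower bound for convex losses in a regression problem with randomly placed corruptions. To our knowledge, the best growth rate in $n_o$ that convex losses allow in state estimation has not been determined.

In this paper, we study this rate for observable single-output systems with eigenvalues $1<\lambda_1<\dots<\lambda_n$. The losses are even and convex, act on one sample each, and do not depend on the measurements in the horizon. The contributions are as follows:

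1. For all horizons longer than a constant times $n_o$, we prove an error lower bound that holds for every choice of such losses and every arrival cost centered at the prior. Its exponential base lies between $\det A$ and $\det(A)^2$.
2. With an exact model, we construct a linear program that attains this base when $n=2$, and for every $n$ when $\lambda_n\le\lambda_1^3$.
3. We compare with the truncated loss, whose base is $\lambda_n^2$. For clustered eigenvalues, convexity raises the noise amplification to approximately its $n$-th power.

Section 2 states the problem. Section 3 presents the bounds, and Section 4 evaluates them on examples. Section 5 concludes, and the proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notation

We write $\|x\|$ for the maximum norm, $|S|$ for the cardinality of a set, and $s_+=\max\{s,0\}$. The subdifferential of a convex function $\ell$ is $\partial\ell$, and its elements are called *scores*. The letter $K$ denotes constants that depend only on the eigenvalues of $A$ and may change between occurrences.

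### 2.2 Linear system and its modal representation

Consider the system
$$
x_{k+1}=Ax_k+Bu_k,\qquad \tilde y_k=Cx_k+Du_k+\epsilon_k+o_k, \tag{1}
$$
with state $x_k\in\mathbb R^n$, known input $u_k$, noise $\epsilon_k$ and outliers $o_k$.

**Assumption 1.** The output is scalar, $(A,C)$ is observable, $n\ge2$, and $A$ has real eigenvalues $1<\lambda_1<\dots<\lambda_n$.

These systems form an open set among single-output systems of order $n$. We use coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $C=[1\ \cdots\ 1]$. Other coordinates change the error bounds by constant factors.

At time $k$, the measurement $\tilde y_{k-t}$ has *age* $t\ge1$. Removing its known input-dependent part gives
$$
y_{t|k}=c_tx_k+\epsilon_{k-t}+o_{k-t},\qquad c_tx:=CA^{-t}x=\sum_{i=1}^n\lambda_i^{-t}x_i. \tag{2}
$$

For $x\ne0$ and real $t$, let
$$
f_x(t)=\max_i|x_i|\lambda_i^{-t},
$$
and let $\iota_x(t)$ be the largest maximizing index. Put $a_i=\ln\lambda_i$ and $\vartheta=\max_j\lambda_{j-1}/\lambda_j<1$. Fix an integer $K_0$ with $\vartheta^{K_0}\le1/(2n)$, and set $K_1=n(2K_0+1)$. The next lemma is the familiar Newton polygon argument, proved in Appendix A.

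**Lemma 1.** *Let $x\neq0$.*

1. *The function $\iota_x$ is nonincreasing and left-continuous. It has at most $n-1$ jumps, called corners. Between corners, $(\ln f_x)'=-a_{\iota_x}$.*
2. *If no corner lies within distance $d$ of $t$, then $|x_j|\lambda_j^{-t}\le\vartheta^df_x(t)$ for all $j\ne\iota_x(t)$.*
3. *Call an age regular if no corner lies within distance $K_0$ of it. All but at most $K_1$ ages are regular. At a regular age, $c_tx$ has the sign of $x_{\iota_x(t)}$ and $|c_tx|\ge f_x(t)/2$.*

### 2.3 Problem formulation

Fix a horizon $L$, a noise bound $\bar\epsilon>0$ and an outlier bound $n_o$. A run of (1) is *admissible* if:

- the initial prior satisfies $\|\bar x_0-x_0\|\le\bar\epsilon$;
- $|\epsilon_k|\le\bar\epsilon$ for all $k$;
- any $L$ consecutive instants contain at most $n_o$ nonzero outliers.

The last condition is the outlier model of [7]. The *noise amplification* $\mathcal G$ of an estimator is the supremum of $\|\bar x_k-x_k\|/\bar\epsilon$ over admissible runs and $k\ge L$, where $\bar x_k$ is the estimate.

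**Problem 1.** Determine how fast the smallest noise amplification achievable with convex losses grows with $n_o$.

## 3 Outlier-resilient MHE with convex losses

### 3.1 Formulation of the estimators

Let $\hat x_k^-$ be the prediction of $x_k$ obtained from the prior $\bar x_{k-L}$ and the inputs. For $k\ge L$, we consider estimates
$$
\bar x_k\in\arg\min_{\xi\in\mathbb R^n}\ V_k(\xi-\hat x_k^-)+\sum_{t=1}^L\ell_{t,k}(y_{t|k}-c_t\xi). \tag{3}
$$

**Definition 1.** Scheme (3) is a *convex-loss MHE* if:

- each $\ell_{t,k}:\mathbb R\to\mathbb R$ is even and convex;
- $V_k:\mathbb R^n\to[0,\infty]$ vanishes exactly at the origin;
- the start-up rule for $k<L$ returns zero when the prior, inputs and measurements are zero.

The functions $V_k$ and $\ell_{t,k}$ may depend on the model, $\bar\epsilon$, $n_o$, $L$, the inputs, and the measurements taken before time $k-L$. They may not depend on the measurements in the horizon.

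The definition allows Huber, $\ell_1$, quadratic and dead-zone losses, with a separate weight and shape for every sample. The arrival cost need not be convex.

### 3.2 Lower bound for all convex losses

Define
$$
\Lambda_-=\max_{1\le i\le n}\frac{\lambda_i}{\lambda_n}\prod_{j=i}^n\lambda_j^2,\qquad
\kappa=\frac{\ln\Lambda_-}{\ln\lambda_1},\qquad T=\lceil\kappa n_o\rceil. \tag{4}
$$
The choice $i=1$ gives $\Lambda_-\ge\det(A)^2\lambda_1/\lambda_n$, and hence $\kappa>2n$.

Given losses $\ell_1,\dots,\ell_T$, call a state $x$ *hidden* if there are numbers $y_1,\dots,y_T$ such that:

- $|y_t-c_tx|\le\bar\epsilon$ for all but at most $n_o$ ages;
- $\xi=0$ minimizes $\sum_{t=1}^T\ell_t(y_t-c_t\xi)$.

The measurements generated by a hidden state give the estimator no reason to leave a zero prediction.

**Proposition 1.** *Suppose that Assumption 1 holds and $n_o\ge K$. For any even convex $\ell_1,\dots,\ell_T:\mathbb R\to\mathbb R$, there is a hidden state $x$ with*
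$$
\bar\epsilon\,n_o^{-K}\Lambda_-^{n_o}\le\|x\|\le\bar\epsilon\,\Lambda_-^{n_o}/n.
$$

The proof is given in Appendix B, and its idea is as follows. To resist $n_o$ outliers, each mode needs its own stretch of about $2n_o$ samples. The slowest mode is forced to use the oldest stretch. An error planted in one mode acts as a bias on the stretch of the next mode. Either the next mode fits this bias and amplifies it, or its losses are flat enough to be overpowered directly. The amplifications of successive modes therefore multiply.

**Theorem 1.** *Suppose that Assumption 1 holds, $n_o\ge K$ and $L\ge\kappa n_o$. For every convex-loss MHE and every $k\ge L$, there is an admissible run with at most $n_o$ outliers in total such that*
$$
\|\bar x_k-x_k\|\ge\bar\epsilon\,n_o^{-K}\Lambda_-^{n_o}. \tag{5}
$$

The proof is given in Appendix C. The bound does not improve with $L$, so it also covers full-information estimation.

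**Remark 1.** Theorem 1 applies to the Hankel formulation of [7] with the truncated loss replaced by even convex losses, provided that the state constraint set contains the origin. Noise-free offline data are allowed in [7], and with them every Hankel combination is a trajectory of (1). In the run of Appendix C, the input and prior vanish, and the zero trajectory minimizes the output term. It also makes the arrival, slack and regularization terms vanish. Every optimizer therefore has zero arrival and slack terms, and returns the zero estimate.

**Remark 2.** The run in Theorem 1 has zero input and states of norm at most $\bar\epsilon\Lambda_-^{n_o}$ up to time $k$. If $(A,B)$ is controllable, it can then be steered to the origin with states and inputs of comparable size. For small $\bar\epsilon$, it thus satisfies the bounded-trajectory assumption of [7] whenever the state and input bounds admit a neighborhood of the origin.

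### 3.3 Upper bounds and comparison with the truncated loss

The upper bounds use the exact model and open-loop prediction for $k<L$. Let
$$
\beta=1+\frac2{1-\vartheta},\qquad N=2n_o+\lceil\beta\rceil+2K_1+1.
$$
Define $W_n=1$ and $W_j=W_{j+1}(\lambda_{j+1}/\lambda_j)^{(n-j)N}$ for $j<n$. Set $w_t=\min_jW_j\lambda_j^t$ for $t\le nN$, and $w_t=0$ for $t>nN$. With
$$
\ell_{t,k}(s)=w_t(|s|-\bar\epsilon)_+,\qquad V_k(e)=\sum_{j=1}^nW_j|e_j|, \tag{6}
$$
problem (3) is a linear program.

**Theorem 2.** *Suppose that Assumption 1 holds and $L\ge nN$. Whatever the prior, every minimizer of (3) with (6) satisfies $\|\bar x_k-x_k\|\le K\bar\epsilon\Lambda_+^{n_o}$ under the noise and outlier bounds of Section 2.3, where*
$$
\Lambda_+=\frac{\det(A)^2}{\lambda_1\lambda_n}\max\Big\{\lambda_1^2,\frac{\lambda_2}{\lambda_1},\dots,\frac{\lambda_n}{\lambda_{n-1}}\Big\}. \tag{7}
$$

The proof is given in Appendix D.

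**Corollary 1.** *Suppose that Assumption 1 holds, $n_o\ge K$ and $L\ge\kappa n_o$. The infimum $\mathcal G^*$ of the noise amplification over convex-loss MHE schemes satisfies*
$$
n_o^{-K}\Lambda_-^{n_o}\le\mathcal G^*\le K\Lambda_+^{n_o},\qquad \det A\le\Lambda_-\le\Lambda_+\le\det(A)^2.
$$
*The two bases coincide if*
$$
\lambda_j/\lambda_{j-1}\le\max\{\lambda_1^2,\lambda_2/\lambda_1\}\quad\text{for all }j\ge2. \tag{8}
$$
*In particular, they equal $\det(A)^2\lambda_1/\lambda_n$ if $\lambda_n\le\lambda_1^3$. For $n=2$, they always equal $\max\{\lambda_1^3\lambda_2,\lambda_2^2\}$.*

*Proof.* Since $\kappa>2n$, we have $L\ge nN$ for large $n_o$, so both theorems apply. Letting $n_o\to\infty$ gives $\Lambda_-\le\Lambda_+$. The two determinant bounds follow directly from (4) and (7). The terms $i=1,2$ in (4) equal the first two terms in (7), and under (8) one of these attains the maximum in (7). ∎

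For comparison, we record the performance of the truncated loss of [7]. The proof, in Appendix E, is the standard counting argument behind [13] and [7, Proposition 1].

**Proposition 2.** *Suppose that Assumption 1 holds and $L>2n_o+K_1$. Take $\ell_{t,k}(s)=\min\{s^2,(L+2)\bar\epsilon^2\}$ and $V_k(e)=p\,e^\top e$. For sufficiently small $p>0$, the global minimizers of (3) have $\mathcal G\le K\sqrt L\,\lambda_n^{2n_o}$.*

**Remark 3.** By the usual two-point argument, no estimator has $\mathcal G<\lambda_n^{2n_o}/2$ when $L\ge2n_o$. Compare the zero state with the state whose only nonzero coordinate is $\bar\epsilon\lambda_n^{2n_o}$, in position $n$. Measurements that follow the second state at the $n_o$ youngest ages and vanish elsewhere are admissible for both.

**Remark 4.** The quantity $\ln\det A$ is the entropy that appears in data-rate theorems [14]. Corollary 1 places the convex exponent between one and two times this entropy. The unrestricted exponent $2\ln\lambda_n$ depends on the fastest mode alone.

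## 4 Case study

Table 1 evaluates (4) and (7) for four spectra. Its entries are exponential bases. They do not include the constant and polynomial factors, which can be large when eigenvalues are close.

**Table 1.** Growth of the noise amplification per additional outlier.

| Eigenvalues of $A$ | Truncated loss, $\lambda_n^2$ | Convex losses, lower bound $\Lambda_-$ | Linear program, $\Lambda_+$ |
|---|---|---|---|
| $1.1,\ 1.4$ | 1.960 | 1.960 | 1.960 |
| $1.1,\ 1.2$ | 1.440 | 1.597 | 1.597 |
| $1.10,\ 1.12,\ 1.14,\ 1.16$ | 1.346 | 2.517 | 2.517 |
| $1.1,\ 1.2,\ 2$ | 4.000 | 4.000 | 5.280 |

The first two rows lie on opposite sides of the threshold $\lambda_2=\lambda_1^3$. Above it, convexity costs nothing in the exponent. Below it, every convex-loss MHE is exponentially less accurate than the truncated loss, for horizons $L\ge\kappa n_o$ that grow subexponentially in $n_o$.

In the third row, this gap grows by a factor of about $1.87$ per outlier. As $n$ eigenvalues approach a common value $\lambda$, the convex base tends to $\lambda^{2n}$ and the truncated base tends to $\lambda^2$.

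The last row violates (8), and our bounds do not determine the optimal convex base there.

## 5 Conclusion

For observable single-output systems with distinct real eigenvalues greater than one, the accuracy of truncated-loss MHE cannot in general be retained with even convex per-sample losses. Retuning the losses, changing the arrival cost and lengthening the horizon all leave the lower bound (5) in place. Under condition (8), a linear program attains it up to a polynomial factor.

The results do not cover horizons shorter than $\kappa n_o$ in the lower bound, or noisy offline data in the upper bounds. Systems with several outputs or with stable, negative or complex eigenvalues are also not treated. Nor are estimators with process-disturbance variables, losses that couple samples, or reweighting based on the current measurements.

## Appendix

### A Proof of Lemma 1

The function $\ln f_x$ is the maximum of at most $n$ lines with distinct slopes $-a_i$. This gives part 1.

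For part 2, put $i=\iota_x(t)$. Term $i$ is maximal throughout $[t-d,t+d]$. Compare it with term $j$ at $t-d$ if $j>i$, and at $t+d$ if $j<i$. In both cases, the ratio of term $j$ to term $i$ at $t$ is at most $\vartheta^d$.

For part 3, each corner excludes at most $2K_0+1$ ages. At a regular age, the nonmaximal terms sum in absolute value to at most $n\vartheta^{K_0}f_x(t)\le f_x(t)/2$. ∎

### B Proof of Proposition 1

Throughout this proof, ages are integers in $[1,T]$. The distance to a set of ages means the distance to the smallest real interval containing it.

**Step I: Parameters.** Let $\eta=1/(8T)$, and let $d$ be the smallest integer with $d\ge K_0$ and $n\vartheta^d<\eta$. Put
$$
q=n_o-n(2d+2)=n_o-O(\log n_o),
$$
and take $n_o$ large enough that $q>K_0$. Let $i$ attain the maximum in (4). Define $\zeta_i=\bar\epsilon\lambda_i^{2(n-i+1)q}$ and, for $j>i$,
$$
\theta_j=(2(n-j)+1)q-K_0,\qquad
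\zeta_j=\frac{\zeta_{j-1}}{2n}\Big(\frac{\lambda_j}{\lambda_{j-1}}\Big)^{\theta_j}.
$$
It follows that
$$
\zeta_{j-1}\lambda_{j-1}^{-t}\ge2n\,\zeta_j\lambda_j^{-t}\qquad\text{for all real }t\ge\theta_j. \tag{B.1}
$$
Collecting the powers of each eigenvalue gives
$$
\zeta_n=(2n)^{-(n-i)}(\lambda_i/\lambda_n)^{K_0}\,\bar\epsilon\,\Lambda_-^q.
$$
Set $E=\zeta_n/n$ and $R=\bar\epsilon\Lambda_-^{n_o}$. Then $n_o^{-K}R\le E\le R/n$. Also $\zeta_i\le R$, since $\lambda_i^{2(n-i+1)}\le\Lambda_-$.

We show that some hidden state has norm exactly $E$. Suppose, to the contrary, that none does. Let $\mathcal B=\{x:\|x\|\le E\}$, on which $|c_tx|<R$ for every age.

**Step II: Hidden states as minimizers.** Let $w_t\ge0$ be the largest score of $\ell_t$ at $R$. Every number in $[-w_t,w_t]$ is a score of $\ell_t$ at some point. An outlier at age $t$ can therefore produce any such score.

Define the even convex function
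$$
\phi_t(s)=\ell_t\big((|s|-\bar\epsilon)_+\big).
$$
Each score of $\phi_t$ at $s$ is a score of $\ell_t$ at a point within $\bar\epsilon$ of $s$. For $|s|\le R$, its magnitude is at most $w_t$.

An *attack* consists of disjoint sets $\mathcal P,\mathcal Q,\mathcal N$ with at most $n_o$ ages in total. Let $\mathcal H$ be the remaining ages.  For $\sigma\in[0,1]$, define
$$
J_\sigma(x)=\sum_{t\in\mathcal H}\phi_t(c_tx)+\sum_{t\in\mathcal Q}w_t|c_tx|-\sigma\sum_{t\in\mathcal P}w_tc_tx.
$$
Suppose that $x\in\mathcal B$ minimizes $J_\sigma$ over $\mathbb R^n$. Then there are $\psi_t\in[-w_t,w_t]$ with
$$
\sum_t\psi_tc_t=0, \tag{B.2}
$$
where:

- $\psi_t\in\partial\phi_t(c_tx)$ on $\mathcal H$;
- $\psi_t$ is a score of $w_t|\cdot|$ at $c_tx$ on $\mathcal Q$;
- $\psi_t=-\sigma w_t$ on $\mathcal P$, and $\psi_t=0$ on $\mathcal N$.

Choose $y_t$ with $\psi_t\in\partial\ell_t(y_t)$, and with $|y_t-c_tx|\le\bar\epsilon$ on $\mathcal H$. Equation (B.2) is then the optimality condition for $\xi=0$ in $\sum_t\ell_t(y_t-c_t\xi)$. Thus $x$ is hidden.

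We claim that

> $(\ast)$ for every attack, all minimizers of $J_1$ over $\mathcal B$ lie in the interior of $\mathcal B$.

Let $\Sigma$ be the set of $\sigma\in[0,1]$ for which $J_\sigma$ has a global minimizer in $\mathcal B$. It contains $0$, and it is closed by compactness of $\mathcal B$. If $\sigma\in\Sigma$, every minimizer over $\mathcal B$ is global, hence hidden, hence interior by our supposition. By compactness, the minimizers over $\mathcal B$ remain interior for nearby values of $\sigma$, and convexity makes them global. So $\Sigma$ is also open in $[0,1]$. Therefore $1\in\Sigma$, which proves $(\ast)$.

**Step III: Each mode needs its own ages.** If all $w_t$ vanished, $J_1$ would be constant on $\mathcal B$, contrary to $(\ast)$. We may therefore define probability distributions on the ages by
$$
\mu_j(t)=\frac{w_t\lambda_j^{-t}}{W_j},\qquad W_j=\sum_tw_t\lambda_j^{-t}>0.
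$$
As in the necessary condition of [10],
$$
\mu_j(S)<\tfrac12\qquad\text{whenever }|S|\le n_o. \tag{B.3}
$$
Otherwise, take $\mathcal P=S$ and $\mathcal Q=\mathcal N=\emptyset$. On $\mathcal B$, the slope of $J_1$ in coordinate $j$ is at most $W_j(1-2\mu_j(S))\le0$. Some minimizer then lies on the boundary, contrary to $(\ast)$.

Apply Lemma 1 to the vector $(1/W_1,\dots,1/W_n)$. Let $Z$ be the set of ages within distance $d$ of one of its corners, so that $|Z|+n\le n_o-q$. Let $I_j$ be the set of ages outside $Z$ at which index $j$ dominates. For $h\ne j$ and $t\in I_h$, Lemma 1(2) gives $\mu_j(t)\le\vartheta^d\mu_h(t)$. Hence
$$
\sum_{h\ne j}\mu_j(I_h)<\eta. \tag{B.4}
$$
By (B.3) and (B.4), $\mu_j(I_j)>\frac12-\eta\ge\frac14$. So some $t_j\in I_j$ satisfies
$$
\mu_j(t_j)\ge\frac1{4T}=2\eta. \tag{B.5}
$$

Put $I_j'=I_j\setminus\{t_j\}$. Let $S$ consist of $Z$, the age $t_j$, and the $\lceil|I_j'|/2\rceil$ ages of $I_j'$ with largest $\mu_j$-mass. By (B.4) and (B.5), $S$ has more mass than its complement. So (B.3) gives
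$$
n_o<|S|\le|Z|+1+|I_j|/2.
$$
Consequently, $|I_j'|\ge2q$ for every $j$.

The sets $I_1,\dots,I_n$ run from oldest to youngest, and consecutive sets are more than $2d\ge2K_0$ apart. In particular, every age in $I_j$ exceeds $2(n-j)q$.

**Step IV: Choice of the attack.** Let $\gamma_t(s)$ be the left derivative of $\phi_t$ at $s>0$. It vanishes for $s\le\bar\epsilon$. Scores of $\phi_t$ at points below $s$ are at most $\gamma_t(s)$, and scores at points at or above $s$ are at least $\gamma_t(s)$.

Call an index $j\ge i$ *weak* if some $S\subseteq I_j'$ with $|S|\le q$ satisfies
$$
\frac1{W_j}\sum_{t\in I_j'\setminus S}\gamma_t(\zeta_j\lambda_j^{-t})\,\lambda_j^{-t}\le\mu_j(S)+\eta. \tag{B.6}
$$

The index $i$ is weak. Indeed, $\gamma_t(\zeta_i\lambda_i^{-t})\le w_t$, and this quantity vanishes for $t\ge2(n-i+1)q$. By Step III, at most $2q$ ages in $I_i'$ are younger than that. Their heavier half, rounded up, serves as $S$.

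Let $r$ be the largest weak index, and let $S$ satisfy (B.6) for it. Consider the attack
$$
\mathcal P=S\cup\{t_r\},\qquad \mathcal Q=\{t_j:j<r\},\qquad \mathcal N=Z\cup\{t_j:j>r\}.
$$
It uses at most $q+n+|Z|\le n_o$ ages. By $(\ast)$, the function $J_1$ has a global minimizer $x$ with $\|x\|<E$. Its scores vanish on $Z$, so (B.2) and (B.4) give
$$
|b_j|<\eta\quad\text{for all }j,\qquad\text{where } b_j:=\frac1{W_j}\sum_{t\in I_j}\psi_t\lambda_j^{-t}. \tag{B.7}
$$

**Step V: Propagation to the fastest mode.** From now on, corners refer to $x$, and we write $f=f_x$ and $\iota=\iota_x$. We prove for $j=r,\dots,n$ that there is a real $\tau_j>0$, within distance $K_0$ of $I_j$, such that
$$
\iota(\tau_j)\ge j,\qquad f(\tau_j)\ge\zeta_j\lambda_j^{-\tau_j}/n. \tag{B.8}
$$
Following the term that dominates at $\tau_j$ shows that (B.8) implies
$$
f(t)\ge\zeta_j\lambda_j^{-t}/n\qquad\text{for all real }t\le\tau_j. \tag{B.9}
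$$

*The case $j=r$.* Suppose that $c_tx<\zeta_r\lambda_r^{-t}$ throughout $I_r$. Then (B.5) and (B.6) give
$$
b_r\le\mu_r(S)+\eta-\mu_r(S)-\mu_r(t_r)\le-\eta,
$$
contrary to (B.7). So some $\tau_r\in I_r$ has $c_{\tau_r}x\ge\zeta_r\lambda_r^{-\tau_r}$. In particular $x\ne0$. Since $|c_tx|\le nf(t)$, the second part of (B.8) holds.

For each $h<r$, there is a corner within distance $K_0$ of $I_h$. Otherwise, Lemma 1(3) shows that $c_tx$ has one strict sign on $I_h$. All scores on $I_h$ then have this sign or vanish, and $|\psi_{t_h}|=w_{t_h}$ because $t_h\in\mathcal Q$. This gives $|b_h|\ge2\eta$, contrary to (B.7).

By the separation of the sets $I_h$, these $r-1$ corners are distinct and exceed $\tau_r$. Hence $\iota(\tau_r)\ge r$.

*The step from $j-1$ to $j>r$.* Let $Y$ be the $q$ youngest ages of $I_j'$, and put $O=I_j'\setminus Y$. Every age in $O$ exceeds $(2(n-j)+1)q$. Every real $t$ within distance $K_0$ of $O$ therefore satisfies $\theta_j\le t<\tau_{j-1}$. For these $t$, (B.9) for $j-1$ and (B.1) give
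$$
f(t)\ge2\zeta_j\lambda_j^{-t}. \tag{B.10}
$$

Suppose that no corner lies within distance $K_0$ of $O$. By Lemma 1(3) and (B.10), $c_tx$ has constant sign on $O$, with $|c_tx|\ge\zeta_j\lambda_j^{-t}$. We have $O\subseteq\mathcal H$ and $\psi_{t_j}=0$, and each $\phi_t$ is even. Therefore
$$
|b_j|\ge\frac1{W_j}\sum_{t\in O}\gamma_t(\zeta_j\lambda_j^{-t})\,\lambda_j^{-t}-\mu_j(Y)>\eta,
$$
where the last inequality holds because $j$ is not weak. This contradicts (B.7).

So there is a corner $\tau_j$ within distance $K_0$ of $O$. It satisfies $0<\theta_j\le\tau_j<\tau_{j-1}$, and hence $\iota(\tau_j)>\iota(\tau_{j-1})\ge j-1$. Together with (B.10), this proves (B.8).

Finally, (B.9) with $j=n$ and $t=0$ gives $\|x\|=f(0)\ge\zeta_n/n=E$. This contradicts $\|x\|<E$, so a hidden state of norm $E$ exists. ∎

### C Proof of Theorem 1

Fix $k\ge L$, and note that $L\ge T$. Take $\bar x_0=0$, zero inputs, and zero measurements before time $k-L$. Even convex losses are minimized at zero, so induction gives zero estimates up to time $k-L$. Thus $\hat x_k^-=0$. These data also determine $V_k$ and the losses $\ell_{t,k}$.

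Apply Proposition 1 to $\ell_{1,k},\dots,\ell_{T,k}$, obtaining a hidden state $x$ and numbers $y_1,\dots,y_T$. Let the true trajectory be $x_j=A^{j-k}x$. Set $\tilde y_{k-t}=y_t$ for $t\le T$, and $\tilde y_{k-t}=0$ for $T<t\le k$.

For $t\ge T$, definition (4) gives
$$
|c_tx|\le n\|x\|\lambda_1^{-t}\le\bar\epsilon\Lambda_-^{n_o}\lambda_1^{-T}\le\bar\epsilon.
$$
The same estimate gives $\|x_0\|\le\bar\epsilon$. The zero measurements are therefore explained by noise, and the run is admissible with at most $n_o$ outliers in total.

The point $\xi=0$ minimizes the sum of the first $T$ losses in (3), and also each remaining loss. It is the unique minimizer of $V_k$. Hence $\bar x_k=0$, and the error equals $\|x\|$. ∎

### D Proof of Theorem 2

Here $w_t$ and $W_j$ are as in Section 3.3. Let $\mathcal I_j=((n-j)N,(n-j+1)N]$, and let $I_j$ be the set of its $N$ integers. Let $m_j$ be the number of outliers with ages in $I_j$. Since $nN\le L$, we have $\sum_jm_j\le n_o$.

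**Step I: Balance on each interval.** By construction, $w_t=W_j\lambda_j^t$ on $I_j$. For an age at distance $d\ge0$ from $\mathcal I_j$, comparison with the neighboring term in the minimum gives $w_t\le\vartheta^dW_j\lambda_j^t$.

Write the scores at a minimizer as $w_t\chi_t$, with $|\chi_t|\le1$. Coordinate $j$ of the optimality condition gives $|\sum_tw_t\chi_t\lambda_j^{-t}|\le W_j$. Summing the two geometric tails outside $I_j$ yields
$$
\Big|\sum_{t\in I_j}\chi_t\Big|\le\beta. \tag{D.1}
$$

Put $z=x_k-\bar x_k$, and assume $\|z\|>4\bar\epsilon$, since otherwise there is nothing to prove. Write $f=f_z$ and $\iota=\iota_z$, and define $t_0>0$ by $f(t_0)=4\bar\epsilon$.

At an age without an outlier, $\chi_t\,c_tz\ge0$. If also $|c_tz|>2\bar\epsilon$, then $\chi_t=\operatorname{sgn}(c_tz)$. Call an age *active* if it is regular and less than $t_0$. By Lemma 1(3), active ages have $|c_tz|>2\bar\epsilon$.

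Suppose that $c_tz$ has the same sign at $\nu$ active ages of $I_j$. Then (D.1) gives $2(\nu-m_j)-N\le\beta$, that is,
$$
\nu\le N/2+m_j+\beta/2. \tag{D.2}
$$

**Step II: Location of the corners.** If all of $\mathcal I_j$ lies below $t_0$, then $I_j$ has at least $N-K_1$ active ages. By the choice of $N$, this exceeds the bound (D.2). Both signs therefore occur, and $\mathcal I_j$ contains a corner.

There are at most $n-1$ corners, so $t_0\le nN$. Let $t_0\in\mathcal I_i$. Each $\mathcal I_j$ with $j>i$ contains a corner. Counting the corners at younger ages gives
$$
\iota(t)\le j\qquad\text{for }t\in\mathcal I_j,\ j\ge i. \tag{D.3}
$$

**Step III: Integration.** By Lemma 1(1),
$$
\ln\frac{\|z\|}{4\bar\epsilon}=\int_0^{t_0}a_{\iota(t)}\,dt.
$$
Let $j\ge\max\{i,2\}$. The part of $\mathcal I_j\cap(0,t_0)$ on which $\iota=j$ is an interval whose active ages share one sign. By (D.2) and Lemma 1(3), its length is at most $n_o+m_j+K$. On the rest, (D.3) gives $\iota\le j-1$. The contribution of $\mathcal I_j$ is thus at most
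$$
a_{j-1}N+(a_j-a_{j-1})(n_o+m_j+K)\le n_o(a_{j-1}+a_j)+m_j(a_j-a_{j-1})+K.
$$
Intervals with $j<i$ contribute nothing.

If $i=1$, then $\iota=1$ on $\mathcal I_1$. At every regular age of $I_1$ without an outlier, $\chi_t$ has the sign of $z_1$ or vanishes. If $\nu$ ages of $I_1$ are active, (D.1) gives $(\nu-m_1)-m_1-K_1\le\beta$. The contribution of $\mathcal I_1$ is therefore at most $2m_1a_1+K$.

Adding the contributions and using $\sum_jm_j\le n_o$ gives
$$
\ln\frac{\|z\|}{4\bar\epsilon}\le n_o\sum_{j=2}^n(a_{j-1}+a_j)+n_o\max\Big\{2a_1,\ \max_{j\ge2}(a_j-a_{j-1})\Big\}+K.
$$
The right-hand side equals $n_o\ln\Lambda_++K$. ∎

### E Proof of Proposition 2

Put $\bar l=(L+2)\bar\epsilon^2$ and
$$
\bar s=2(\sqrt{\bar l}+\bar\epsilon)\lambda_n^{2n_o+K_1+1},\qquad s_0=\max\{\bar s,\lambda_n^L\bar\epsilon\}.
$$
Choose $p>0$ with $pn\lambda_n^{2L}s_0^2\le\bar\epsilon^2$. The errors for $k<L$ are at most $s_0$.

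Let $k\ge L$, and suppose that the prior error is at most $s_0$. The true state then has cost at most
$$
(L+1)\bar\epsilon^2+n_o\bar l<(n_o+1)\bar l.
$$
At a global minimizer, at most $n_o$ losses are therefore saturated. For $z=x_k-\bar x_k$, it follows that $|c_tz|\le\sqrt{\bar l}+\bar\epsilon$ at all but $2n_o$ ages in the horizon.

If $z\ne0$, this inequality holds at some regular age $t\le2n_o+K_1+1$. Lemma 1(3) gives
$$
\|z\|\lambda_n^{-t}\le f_z(t)\le2(\sqrt{\bar l}+\bar\epsilon).
$$
Hence $\|z\|\le\bar s\le s_0$. Induction on $k$ shows that $\mathcal G\le\bar s/\bar\epsilon\le K\sqrt L\,\lambda_n^{2n_o}$. ∎
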